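# Fuzzy Histograms: How Much Fuzziness Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Triangular membership functions reduce the integrated mean squared error of a histogram from order $n^{-2/3}$ to order $n^{-4/5}$. We determine how much fuzziness this gain requires. Let a univariate density and its first two derivatives be continuous and square integrable. Over all sample-independent fuzzy partitions with partition coefficient at least $1-\varepsilon$, the smallest error has exact order $\min(n^{-2/3},\varepsilon^{-2/5}n^{-4/5})$. For uniform partitionings with a fixed membership function, we also optimize the leading constant. We find its asymptotics as $\varepsilon\to0$ and show that the triangle is the unique optimum at $\varepsilon=1/3$. For $0<\varepsilon<1/3$, the unique optimum among convex fuzzy sets is a trapezoid, which has only the crisp rate.

**Keywords:** Fuzzy histogram, Density estimation, Partition coefficient, Membership function, Lower bound.

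## 1 Introduction

Fuzzy histograms (FHs) replace the bins of a histogram by fuzzy sets. Waltman, Kaymak, and van den Berg [10] showed that the integrated mean squared error (IMSE) of a FH on a uniform partitioning has order either $n^{-2/3}$ or $n^{-4/5}$, depending on the membership function (mf). They gave the triangular mf as an example with the faster rate and left the best choice of mf open. Related estimators are analyzed in [3, 4, 6].

Fuzziness has a cost, because a fuzzy count is no longer the number of observations in a definite set. We therefore ask how accurate a FH can be when its fuzziness, measured by one minus Bezdek's partition coefficient [1], is at most $\varepsilon$. Crisp bins have fuzziness $0$, and triangular mfs have fuzziness $1/3$. To our knowledge, this trade-off has not been determined before.

For smooth univariate densities, we show that every fixed $\varepsilon>0$ suffices for the rate $n^{-4/5}$. The required sample size grows like $\varepsilon^{-1/2}$, and the crisp rate can be improved exactly when $\varepsilon n^{1/3}\to\infty$. The lower bound covers every partition chosen independently of the sample, even one chosen with knowledge of the density. In the setting of [10], we also identify the best mf for $\varepsilon=1/3$ and the best convex mf for each $0<\varepsilon<1/3$.

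Definitions are collected in Section 2. Section 3 states and proves three theorems, and Section 4 compares the resulting estimators and relates them to earlier work.

## 2 Fuzzy Histograms and Their Fuzziness

A fuzzy partition is a countable family of measurable functions $\mu_i\ge0$ on $\mathbb R$ with $\sum_i\mu_i=1$ and $0<a_i=\int\mu_i<\infty$. Partitions never depend on the sample. Given independent observations $x_1,\dots,x_n$ from a density $f$, the FH is

$$\hat f(x)=\frac1n\sum_{j=1}^n k(x,x_j),\qquad k(x,y)=\sum_i\frac{\mu_i(x)\mu_i(y)}{a_i}.\tag{1}$$

The kernel $k$ is symmetric and integrates to one in each variable. We write $R(g)=\int g^2$, so that $\mathrm{IMSE}=\mathrm E\,R(\hat f-f)$.

Put

$$\phi(x)=1-\sum_i\mu_i(x)^2,\qquad q(x)=1-\max_i\mu_i(x).\tag{2}$$

Then $q\le\phi\le2q$. The *fuzziness* of the FH is $\int\phi f$, which is one minus the expected partition coefficient of the sample.

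A *uniform partitioning* has $\mu_i(x)=\mu(x/h-i)$ for $i\in\mathbb Z$, where $h>0$. A generating mf $\mu$ is always assumed to satisfy

$$\mu\ge0,\qquad\sum_i\mu(x-i)=1,\qquad\int x\mu(x)\,dx=0,\qquad\int x^2\mu(x)\,dx<\infty.$$

The fuzziness of $\mu$ is $F=1-\int\mu^2$. This is the average of $\phi$ over a period, and hence the limit of $\int\phi f$ as $h\to0$. A mf is *convex*, in the sense of fuzzy sets, if $\mu(y)\ge\min(\mu(x),\mu(z))$ whenever $x<y<z$.

When discussing $\mu$ itself, we take $h=1$ and write $\langle\cdot\rangle$ for the integral over $[-\frac12,\frac12)$. Note that $\mu$ is determined by the probability vectors $(\mu_i(x))_{i\in\mathbb Z}$ for $x$ in this interval. Define

$$M(x)=\sum_i i\,\mu_i(x),\qquad v(x)=\sum_i(x-i)^2\mu_i(x),\qquad r_l=\Big\langle\sum_i\mu_i\mu_{i+l}\Big\rangle.$$

The constants in equations (15)–(17) of [10] can then be written as

$$\alpha=\langle(M-x)^2\rangle,\qquad\beta=3\langle v\rangle^2+\langle v^2\rangle,\qquad\gamma=\sum_l r_l^2.\tag{3}$$

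For a fixed $\mu$ and a sufficiently smooth $f$, Theorem 1 of [10] gives the leading term of the IMSE at the optimal $h$ as

$$3\Big(\frac\alpha4R(f')\Big)^{1/3}\gamma^{2/3}n^{-2/3}\quad\text{if }\alpha>0,\qquad\frac54\big(\beta R(f'')\big)^{1/5}\gamma^{4/5}n^{-4/5}\quad\text{if }\alpha=0.$$

The corresponding equivalent sample sizes are

$$S_0(\mu)=\sqrt{12\alpha}\,\gamma,\qquad S(\mu)=\frac{5\sqrt5}{3}\beta^{1/4}\gamma.\tag{4}$$

Here $S_0$ applies when $\alpha>0$ and is relative to the crisp histogram. The quantity $S$ applies when $\alpha=0$ and is relative to the Epanechnikov kernel estimator. The triangle $\Lambda(x)=\max(1-|x|,0)$ has $F=1/3$, $\alpha=0$, $\beta=7/60$, $\gamma=1/2$, and $S\approx1.089$.

The numbers $r_l$ are symmetric in $l$ and sum to one, and $r_0=1-F$. With $\tau=\sum_{|l|\ge2}r_l$, it follows that

$$(1-F)^2+\tfrac12(F-\tau)^2\le\gamma\le1.\tag{5}$$

## 3 Statistical Analysis

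Write $\rho_n(\varepsilon)=\min(n^{-2/3},\varepsilon^{-2/5}n^{-4/5})$, with $\rho_n(0)=n^{-2/3}$.

**Theorem 1** *Let $f$ be a density such that $f$, $f'$, and $f''$ are continuous and square integrable. There are positive constants $c$, $C$, and $n_0$, depending only on $f$, such that the following hold for all $n\ge n_0$ and $0\le\varepsilon\le1$.*

*(a) Every FH with fuzziness at most $\varepsilon$ has $\mathrm{IMSE}\ge c\rho_n(\varepsilon)$.*

*(b) There is a uniform partitioning, with at most two nonzero mfs at each point, for which $\phi\le\varepsilon$ everywhere and $\mathrm{IMSE}\le C\rho_n(\varepsilon)$. The same bounds on $\phi$ and the IMSE are attained by a partition into convex fuzzy sets, which need not be uniform. Both partitions depend only on $n$ and $\varepsilon$.*

The next two theorems concern the constants in (4). Uniqueness is meant up to null sets. Let $g(t)=t\sqrt{3+t}$, and let $V\approx1.8734$ be the unique positive solution of $\int_0^Vg=(V-1)g(V)$. Put

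$$\beta_*=\frac37(V^2+4V-1),\qquad\kappa=\frac{5\sqrt5\,\beta_*^{3/4}}{3\sqrt2\,g(V)}\approx1.898.$$

**Theorem 2** *Let $S^*(\varepsilon)$ be the infimum of $S(\mu)$ over all generating mfs with $\alpha=0$ and $F\le\varepsilon$.*

*(a) As $\varepsilon\to0$, we have $S^*(\varepsilon)=\kappa\,\varepsilon^{-1/2}(1+O(\varepsilon))$.*

*(b) The infimum $S^*(1/3)$ is attained by $\Lambda$ and by no other mf. For every $\varepsilon>1/3$, we have $S^*(\varepsilon)<S(\Lambda)$.*

**Theorem 3** *Let $0<\varepsilon<1/3$. Every convex generating mf with $F\le\varepsilon$ has $\alpha\ge(1-3\varepsilon)^2/12$ and*

$$S_0(\mu)\ge(1-3\varepsilon)\left(1-2\varepsilon+\tfrac32\varepsilon^2\right).\tag{6}$$

*Equality holds in (6) if and only if $\mu$ is the trapezoid $T_{3\varepsilon}$, where*

$$T_w(x)=\min\left(1,\max\left(0,\frac12+\frac{1/2-|x|}{w}\right)\right).$$

Paragraphs 3.1 and 3.2 prove Theorem 1, Paragraphs 3.3 and 3.4 prove Theorem 2, and Paragraph 3.5 proves Theorem 3.

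### 3.1 A Lower Bound for Arbitrary Partitions

Small memberships can correct the bias within a bin only if they belong to sets with quite different average densities. Mixing such sets creates bias of its own. The following lemma quantifies this effect. In this paragraph and the next, $c$ and $C$ denote positive constants that depend only on $f$ and may change between occurrences.

**Lemma 1** *Let $X$ have a density $f$ as in Theorem 1. There are $\theta\in(0,1)$ and $n_0$, depending only on $f$, such that for $n\ge n_0$ and $0\le t\le1$, every FH with $\mathrm P(q(X)>t)\le\theta$ has $\mathrm{IMSE}\ge c\rho_n(t)$.*

*Proof.* Put $y_i=a_i^{-1}\int\mu_if$ and $\bar f=\mathrm E\hat f=\sum_i y_i\mu_i$. Define

$$B=R(\bar f-f)^{1/2},\qquad H=\iint k(x,y)^2f(x)\,dy\,dx,\qquad U=\mathrm{IMSE}+\frac{R(f)}n.$$

We may assume $U<\infty$. We have $\mathrm{IMSE}=B^2+(H-R(\bar f))/n$, and $R(\bar f)\le R(f)$ by Jensen's inequality. Therefore

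$$U\ge B^2+H/n.\tag{7}$$

Let $s(x)=\sum_i\mu_i(x)(f(x)-y_i)^2$. Expanding the squares gives

$$\frac12\iint k(x,y)(f(x)-f(y))^2\,dy\,dx=\int s=\int f(f-\bar f)\le CB.\tag{8}$$

Since $f$ and $f'$ are square integrable, $f$ vanishes at infinity. Its positive critical values therefore form a relatively closed subset of $(0,\infty)$, which is null by Sard's theorem. Choose an interval $J=[z-2b,z+2b]\subset(0,\max f)$, with $b>0$, that contains no critical value.

The compact set $f^{-1}(J)$ is covered by finitely many intervals on which $|f'|$ is bounded away from zero. Hence $|f^{-1}(J')|\le C|J'|$ for every interval $J'\subset J$, where $|\cdot|$ denotes Lebesgue measure. Put

$$G=f^{-1}([z-b,z+b]),\qquad\theta=b|G|/4.$$

Then $0<|G|<\infty$ and $f\ge b$ on $G$, so $0<\theta\le1/4$.

For $0<\delta\le b$, let $\Delta$ be the integral of $k$ over

$$\{(x,y):x\in G,\ |f(x)-f(y)|\le\delta\}.$$

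This set has area at most $C\delta$, so the Cauchy–Schwarz inequality gives

$$\Delta^2\le C\delta H.\tag{9}$$

Now take $\delta^2=A(U+t\sqrt U)$, where $A$ is a sufficiently large constant depending only on $f$. We claim that $\Delta\ge c$ whenever $\delta\le b$.

If $t>1/3$, then (7), (8), and Markov's inequality give $\Delta\ge|G|-CB/\delta^2\ge|G|/2$.

Suppose that $t\le1/3$. At a point where $\mu_i\ge1-t$, the Cauchy–Schwarz inequality yields

$$\mu_i|f-y_i|\le|f-\bar f|+\sum_{j\ne i}\mu_j|f-y_j|\le|f-\bar f|+\sqrt{ts}.$$

The sets $\{\mu_i\ge1-t\}$ are disjoint, so (7) and (8) imply

$$\sum_i\int_{\{\mu_i\ge1-t\}}(f-y_i)^2\le C(B^2+tB)\le C\delta^2/A.\tag{10}$$

By the hypothesis of the lemma, these sets cover $G$ up to measure $\theta/b=|G|/4$. Define

$$E_i=\{x\in G:\mu_i(x)\ge1-t,\ |f(x)-y_i|\le\delta/2\}.$$

For large $A$, (10) gives $\sum_i|E_i|\ge|G|/2$. If $E_i$ is nonempty, then $y_i\ge b/2$. Since $\sum_ia_iy_i=1$, the sum of $a_i$ over these indices is at most $2/b$. Each square $E_i\times E_i$ lies in the set defining $\Delta$, and so

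$$\Delta\ge\frac49\sum_i\frac{|E_i|^2}{a_i}\ge\frac{2b}9\Big(\sum_i|E_i|\Big)^2\ge c.$$

This proves the claim.

If $\delta\le b$, then (7) and (9) now give $U\ge c/(n\delta)$. If $\delta>b$, the definition of $\delta$ gives $U\ge c$. In both cases,

$$U^3+tU^{5/2}\ge cn^{-2}.$$

Thus $U\ge c\rho_n(t)$. Since $\rho_n(t)\ge n^{-4/5}$, the term $R(f)/n$ in $U$ can be absorbed for $n\ge n_0$. ∎

If $\int\phi f\le\varepsilon$, Markov's inequality and $q\le\phi$ verify the hypothesis of Lemma 1 with $t=\min(1,\varepsilon/\theta)$. For $\varepsilon=0$, the hypothesis holds because $q(X)=0$ almost surely. As $\rho_n(t)\ge\theta^{2/5}\rho_n(\varepsilon)$, Theorem 1(a) follows.

### 3.2 Almost Crisp Partitions

For an integer $m\ge1$, define a generating mf $\mu^{[m]}$ by prescribing, for $-\frac12\le x<\frac12$,

$$\mu_0(x)=1-\frac{|x|}m,\qquad\mu_m(x)=\frac{\max(x,0)}m,\qquad\mu_{-m}(x)=\frac{\max(-x,0)}m.\tag{11}$$

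All other memberships are zero. An observation thus gives a small part of its weight to the bin $m$ places away. We have $M(x)=x$ and $q\le1/(2m)$. The case $m=1$ is the triangle.

For the convex construction, let $m\ge4$ and $\eta=9/(6m+7)$. Write $I_0=[-\frac12,\frac12)$ and take all integer translates of

$$\begin{aligned}
\nu_0(x)&=(1-3\eta)\mathbf 1_{I_0}(x),\\
\nu_+(x)&=\eta\left(\tfrac12+x\right)\mathbf 1_{I_0}(x)+\tfrac\eta m\mathbf 1_{[1/2,\,m+1/2)}(x),\\
\nu_-(x)&=\eta\left(\tfrac12-x\right)\mathbf 1_{I_0}(x)+\tfrac\eta m\mathbf 1_{[-m-1/2,\,-1/2)}(x).
\end{aligned}\tag{12}$$

These fuzzy sets are convex, their translates sum to one, and $q\le3\eta\le9/(2m)$. The centroid of $\nu_\pm$ is $\pm(6m+7)/18=\pm1/(2\eta)$. Consider the membership-weighted sum of the centroids at $x\in I_0$. The contributions of the flat tails cancel, which leaves $\frac12(\frac12+x)-\frac12(\frac12-x)=x$.

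After rescaling by $h$, both constructions therefore satisfy

$$\int w\,k(x,x+w)\,dw=0\qquad\text{for all }x.\tag{13}$$

Let $\nu$ be any of $\mu^{[m]},\nu_0,\nu_+,\nu_-$, and let $b_j$ be its supremum on $j+I_0$. The definitions give

$$\sup\nu\le\int\nu,\qquad\sum_jb_j\le2\int\nu,\qquad\sum_j(1+j^2)b_j\le Cm.\tag{14}$$

The first inequality implies $k\le1/h$, so the integrated variance is at most $1/(nh)$.

The translates of $\nu$ contribute at most

$$\frac1{h\int\nu}\sum_{j,l}b_jb_l\,\mathbf 1\{|w/h-(l-j)|<1\}$$

to $k(x,x+w)$. By (14), it follows that $k(x,x+w)\le L(w)$ for a function $L$ with $\int w^2L(w)\,dw\le Cmh^2$. Taylor's formula and (13) give

$$|\mathrm E\hat f(x)-f(x)|\le\int w^2L(w)\int_0^1(1-t)\,|f''(x+tw)|\,dt\,dw.$$

Minkowski's inequality now yields

$$\mathrm{IMSE}\le Cm^2h^4+\frac1{nh}.$$

If $\varepsilon\ge n^{-1/3}$, choose $m=\lceil9/\varepsilon\rceil$ and $h=(m^2n)^{-1/5}$. Both constructions then have $\phi\le2q\le\varepsilon$ and $\mathrm{IMSE}\le C\varepsilon^{-2/5}n^{-4/5}$.

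If $\varepsilon<n^{-1/3}$, use the crisp histogram with $h=n^{-1/3}$. By the Poincaré inequality on each bin, its IMSE is at most $h^2R(f')+1/(nh)\le Cn^{-2/3}$. This completes the proof of Theorem 1.

### 3.3 The Optimal Constant for Small Fuzziness

The function $(t-1)g(t)-\int_0^tg$ vanishes at zero, has derivative $(t-1)g'(t)$, and tends to infinity. It therefore has exactly one positive root $V$.

Put $\lambda=1/(2g(V))$, and define $v_*:[-\frac12,\frac12]\to[0,V]$ by

$$|x|=\lambda\,g(v_*(x)).\tag{15}$$

Integration by parts gives

$$\langle v_*\rangle=V-\frac1{g(V)}\int_0^Vg=1,\qquad\langle v_*^2\rangle=V^2-\frac2{g(V)}\int_0^Vtg(t)\,dt.$$

The derivative of $t^2(3+t)^{3/2}$ is $6g(t)+\frac72tg(t)$. Hence the last integral equals $\frac27(V^2-3V+6)g(V)$. With $W=3+v_*$, we obtain

$$\langle Wv_*\rangle=3+\langle v_*^2\rangle=\beta_*,\qquad\big\langle|x|\sqrt W\big\rangle=\lambda\beta_*.\tag{16}$$

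*Lower bound.* Let $\alpha=0$ and $F\le\varepsilon$. For almost every $x\in I_0$, the random integer $I$ with probabilities $\mu_i(x)$ has mean $x$ and variance $v(x)$. Put $p=\mathrm P(I>x)$ and $D=\mathrm E(I-x)_+=\mathrm E(x-I)_+$. Every integer is at distance at least $|x|$ from $x$, so

$$D\ge|x|\max(p,1-p)\ge|x|\max_i\mu_i(x)\ge|x|(1-\phi).$$

Also, $D$ is the covariance of $I$ and $\mathbf 1\{I>x\}$, and $\phi\ge2p(1-p)$. Thus $D^2\le vp(1-p)\le v\phi/2$, which gives

$$|x|(1-\phi)\le\sqrt{v\phi/2}.$$

Multiply by $\sqrt W$ and integrate. Since $W$ is bounded, (16) gives

$$\lambda\beta_*-O(\varepsilon)\le\sqrt{\varepsilon\langle Wv\rangle/2}.$$

The Cauchy–Schwarz inequality for the quadratic form defining $\beta$ in (3) shows that

$$\langle Wv\rangle=3\langle v_*\rangle\langle v\rangle+\langle v_*v\rangle\le\sqrt{\beta_*\beta}.$$

Consequently $\beta\ge4\lambda^4\beta_*^3\varepsilon^{-2}(1-O(\varepsilon))$, uniformly in $\mu$. By (5), $\gamma\ge(1-\varepsilon)^2$. Substitution in (4) gives $S(\mu)\ge\kappa\varepsilon^{-1/2}(1-O(\varepsilon))$.

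*Upper bound.* Put $t=2\lambda^2\beta_*/\varepsilon$. Use (11) with the variable distance

$$m(x)=\lceil tv_*(x)/|x|\rceil\quad(x\ne0),\qquad m(0)=1,$$

which is bounded in $x$ by (15). Again $M(x)=x$. Hence $\alpha=0$ and $\int x\mu(x)\,dx=\langle x-M\rangle=0$, so we have a generating mf. Moreover,

$$\phi\le\frac{2|x|}{m(x)}\le\frac{2\lambda^2Wv_*}{t},\qquad v=|x|\big(m(x)-|x|\big)=tv_*+O(1).$$

By (16), $F\le\varepsilon$ and $\beta=t^2\beta_*+O(t)=4\lambda^4\beta_*^3\varepsilon^{-2}(1+O(\varepsilon))$. Since $\gamma\le1$, Theorem 2(a) follows.

### 3.4 The Triangular Membership Function

Let $\alpha=0$ and $F\le1/3$. The inequalities $\mathrm E\,I(I\pm1)\ge0$ show that $v(x)\ge|x|(1-|x|)$ almost everywhere on $I_0$. Equality holds only for the memberships given by $\Lambda$. Thus $d=\langle v\rangle-1/6$ is nonnegative and vanishes only if $\mu=\Lambda$. By (3),

$$\beta\ge3\left(\tfrac16+d\right)^2+\tfrac1{30}\ge\tfrac7{60}+d.\tag{17}$$

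A variance is half the expected squared difference of two independent copies. Therefore

$$\tfrac13+2d=2\langle v\rangle=\sum_ll^2r_l\ge F+3\tau.\tag{18}$$

The left side of (5) is convex in $(F,\tau)$. Its tangent plane at $(1/3,0)$, together with (18), gives

$$\gamma\ge\tfrac12+\left(\tfrac13-F\right)-\tfrac13\tau\ge\tfrac12-\tfrac29d.$$

Hence $(2\gamma)^4\ge1+4(2\gamma-1)\ge1-16d/9$. Equation (5) also gives $(2\gamma)^4\ge(8/9)^4>1/2$. Combining these bounds with (17), we find

$$\left(\frac{S(\mu)}{S(\Lambda)}\right)^4\ge\left(1+\frac{60}7d\right)(2\gamma)^4\ge1-\frac{16}9d+\frac{30}7d\ge1+2d.$$

So $\Lambda$ is the unique minimizer.

To see that $1/3$ cannot be increased, start from $\Lambda$ and take a small $\eta>0$. For $|x|\le\eta$, move membership $\eta$ from $\mu_0(x)$ to each of $\mu_1(x)$ and $\mu_{-1}(x)$. This preserves $M$ and increases $v$ by $2\eta$ on $[-\eta,\eta]$. Thus

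$$d=4\eta^2,\qquad\beta=\tfrac7{60}+d+O(\eta^3),\qquad\tau=O(\eta^3).$$

Here $r_l=0$ for $|l|\ge3$, so (18) is an equality. It follows that $F=1/3+2d+O(\eta^3)$ and $\gamma=1/2-2d+O(\eta^3)$. Therefore

$$\left(\frac{S(\mu)}{S(\Lambda)}\right)^4=1-\frac{52}7d+O(\eta^3)<1$$

for small $\eta$, while $F\to1/3$ as $\eta\to0$. This completes the proof of Theorem 2.

### 3.5 Choice of a Convex Membership Function

Let $\mu$ be convex with $F\le\varepsilon<1/3$. Its tails are monotone, so the series defining $M(x)$ converges absolutely for every $x$. We first show that convexity limits how far small memberships can move $M$.

Take $x<x'<x+1$. The intervals $[x-i,x'-i]$ are disjoint, and by convexity a strict decrease of $\mu$ cannot be followed by a strict increase. Thus the negative differences $\mu_i(x')-\mu_i(x)$ all have smaller indices than the positive ones. The differences sum to zero, so their sums over $i\ge j$ are nonnegative. Hence every function $Q_j=\sum_{i\ge j}\mu_i$ is nondecreasing.

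Put $t_j=Q_j(x')-Q_j(x)$. Monotonicity and the relation $Q_j(x+1)=Q_{j-1}(x)$ give

$$0\le t_j\le\min\big(\mu_{j-1}(x),\mu_j(x')\big).$$

Summation by parts gives $M(x')-M(x)=\sum_jt_j$. Use the bound $\mu_{j-1}(x)$ for $j=0,2$, the bound $\mu_j(x')$ for $j=-1,1$, and the average of the two bounds for all other $j$. This yields

$$0\le M(x')-M(x)\le\tilde q(x)+\tilde q(x'),\qquad\tilde q=\mu_{-1}+\mu_1+\frac12\sum_{|i|\ge2}\mu_i.\tag{19}$$

Any two points at which $\mu>1/2$ are less than one apart, by convexity and $\mu(x)+\mu(x+1)\le1$. By (19), the compact intervals $[M(x)-\tilde q(x),M(x)+\tilde q(x)]$ for these points intersect pairwise. They therefore have a common point $z$, that is,

$$|M(x)-z|\le\tilde q(x)\quad\text{whenever }\mu(x)>1/2.\tag{20}$$

If there are no such points, put $z=0$.

Let $\psi$ be the function of period one that equals $2y(1-y)$ on $[0,1]$. Put $\chi=\sum_{|i-j|\ge2}\mu_i\mu_j$, so that $\langle\chi\rangle=\tau$. We claim that

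$$\psi(M(x)-z)\le\phi(x)-\chi(x)/12\qquad\text{for all }x.\tag{21}$$

Suppose first that some membership at $x$ exceeds $1/2$. Both sides of (21) have period one, so we may assume that it is $\mu_0(x)$. Put $\sigma=\sum_{|i|\ge2}\mu_i(x)$. Then $\sigma\le q<1/2$ and $\tilde q=q-\sigma/2$. Furthermore,

$$\phi\ge2q(1-q)+2\sigma(q-\sigma)+2\mu_1\mu_{-1},\qquad\chi\le2\sigma+2\mu_1\mu_{-1}.$$

By (20), $\psi(M-z)\le2\tilde q(1-\tilde q)$. Subtracting gives

$$\phi-\psi(M-z)\ge\sigma\left(1-\tfrac32\sigma\right)+2\mu_1\mu_{-1}\ge\tfrac14\sigma+2\mu_1\mu_{-1}\ge\chi/8.$$

Suppose next that all memberships at $x$ are at most $1/2$. By convexity, the two largest can be chosen with adjacent indices. Now let $\sigma$ be the sum of the others, each of which is at most $1/3$. Then $\sum_i\mu_i^2\le(1-\sigma)/2+\sigma/3$, so $\phi\ge1/2+\sigma/6$. Since $\chi\le2\sigma$ and $\psi\le1/2$, (21) holds in this case too.

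Integrating (21), we obtain

$$F_0:=\langle\psi(M-z)\rangle\le F-\tau/12.\tag{22}$$

For $0<w\le1$ and a given $u$, consider minimizing

$$(y-u)^2+\tfrac12(1-w)\psi(y)$$

over $y\in\mathbb R$. If $u\in[0,1]$, any $y$ outside $[0,1]$ is worse than the nearest endpoint. On $[0,1]$ the expression is strictly convex, and its minimizer is $\frac12+(u-\frac12)/w$ truncated to $[0,1]$. Thus, by periodicity, the unique minimizer for every $u$ is $M_w(u)$, where $M_w$ is the function $M$ of the trapezoid $T_w$.

Direct integration shows that $T_w$ has $\alpha=(1-w)^2/12$ and $\langle\psi(M_w)\rangle=w/3$, which is also its fuzziness. Taking $y=M(x)-z$ and $u=x-z$ and integrating over a period gives

$$\alpha+\frac{1-w}2F_0\ge\frac{(1-w)^2}{12}+\frac{1-w}2\cdot\frac w3.\tag{23}$$

Choose $w=3F_0$, or let $w\to0$ if $F_0=0$. Together with (22), this gives

$$\sqrt{12\alpha}\ge1-3F_0\ge1-3F+\tau/4,\tag{24}$$

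which proves the bound on $\alpha$.

Put $\gamma_F=1-2F+\frac32F^2$. By (5), $\gamma\ge\gamma_F-F\tau$ and $\gamma\ge4/9$. Since $F(1-3F)\le1/12$, (24) implies

$$S_0(\mu)\ge(1-3F)(\gamma_F-F\tau)+\frac\tau9\ge(1-3F)\gamma_F+\frac\tau{36}.$$

The function $(1-3F)\gamma_F$ is strictly decreasing on $[0,1/3]$, so (6) follows. The trapezoid $T_{3\varepsilon}$ has $\tau=0$ and $\gamma=\gamma_\varepsilon$, and it attains the bound.

Conversely, equality in (6) requires $F=\varepsilon$ and $\tau=0$. It follows that $\gamma=\gamma_\varepsilon$ and $\alpha=(1-3\varepsilon)^2/12$. At almost every point, the memberships are carried by two adjacent indices, so $\mu=\Lambda(M)$ and $\phi=\psi(M)$. The derivation of (23) is valid for any $z$, and it now gives an equality for $z=0$ and $w=3\varepsilon$. Uniqueness of the pointwise minimizer implies $M=M_{3\varepsilon}$, and hence $\mu=T_{3\varepsilon}$, almost everywhere. This completes the proof of Theorem 3.

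## 4 Discussion

The two rates in [10] are the endpoints of a continuous range. For fuzziness $\varepsilon=n^{-a}$ with $0\le a\le1/3$, Theorem 1 gives the optimal rate $n^{-4/5+2a/5}$. Fuzziness of order $n^{-1/3}$ or less does not improve the crisp rate, whatever the partition.

Table 1 illustrates the family (11). Direct calculation gives

$$F=\frac1{2m}-\frac1{6m^2},\qquad\beta=\frac{13m^2}{48}-\frac{3m}{16}+\frac1{30},\qquad\gamma=(1-F)^2+\frac{F^2}2.$$

Each member has rate $n^{-4/5}$ and updates at most two counters per observation. As $m\to\infty$, the product $S\sqrt F$ tends to approximately $1.901$, within $0.2\%$ of the optimal constant $\kappa$.

Table 1: Fuzziness and efficiency of the mfs $\mu^{[m]}$.

| $m$ | Least membership in own bin | Fuzziness $F$ | Equivalent sample size $S$ |
|---|---|---|---|
| 1 (triangle) | 0.50 | 0.333 | 1.09 |
| 2 | 0.75 | 0.208 | 2.24 |
| 5 | 0.90 | 0.093 | 4.79 |
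| 50 | 0.99 | 0.010 | 18.57 |

By Theorem 3, a fixed convex generating mf needs fuzziness at least $1/3$ to have $\alpha=0$. Both convexity and uniformity are needed for this threshold. The partitions in (11) are uniform but not convex for $m\ge2$. Those in (12) are convex but use three shapes, each of height less than one.

Several ingredients have earlier sources. The rate of the crisp histogram is classical [9], and its optimal unequal cells were studied by Kogure [5]. The identity $M(x)=x$ is the error-free reconstruction property that Pedrycz [7] used to motivate triangular mfs. It is also the first moment condition on binning rules, as studied by Hall and Wand [2]. As noted in [10], the triangular FH is equivalent to an estimator of Jones [4]. For convex mfs supported in $[-1,1]$, the bound on $\alpha$ in Theorem 3 reduces to the inequality between the mean difference and the standard deviation that goes back to Plackett [8]. Paragraph 3.5 allows arbitrary overlap and also accounts for the variance constant $\gamma$.

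Theorem 1 determines the order of the optimal error but not its constant. Theorems 2 and 3 concern the leading term for a mf that is fixed as $n$ grows. The exact value of $S^*(\varepsilon)$ for a given $\varepsilon$ strictly between $0$ and $1/3$ is not determined here.
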